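# Exact contraction rates of shrinkage priors in logistic regression with large coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Contraction theorems for shrinkage priors in sparse logistic regression assume a bound $E$ on the true coefficients, although large coefficients merely push the success probabilities to zero or one. In this paper, we determine how the posterior depends on $E$, including $E=\infty$, when $s$ out of $p$ covariates are active and the covariates take the values $-1,0,1$. For the horseshoe prior, the worst-case total Rényi loss is asymptotically $\min\{2s\log E,\ s^2\log s\}$ whenever this dominates $s\log p$ and is small relative to the sample size. The lower bound holds on well-conditioned designs, where the posterior can assign probability one half to almost $s^2\log_2 s$ responses that are all successes. Under a weak prior mass condition, the best normal scale mixture improves the rate by a factor of exactly two, and the best prior chosen before the design attains $\min\{s\log E,\ s^2\log 3\}$. The Dirichlet–Laplace, normal-gamma and spike-and-slab priors lose uniform consistency already when $s$ is of order $\log n/\log\log n$, at thresholds that we identify.

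**Keywords:** Anti-Hadamard matrix; Continuous shrinkage; Contraction rate; Horseshoe prior; Logistic regression

## 1. Introduction

In logistic regression with more predictors than observations, inference is possible only under a structural assumption such as sparsity. A Bayesian analysis expresses sparsity through a spike-and-slab prior (George and McCulloch, 1993) or through a continuous shrinkage prior. Examples of the second kind are the horseshoe (Carvalho et al., 2010), the normal-gamma prior (Griffin and Brown, 2010) and the Dirichlet–Laplace (DL) prior (Bhattacharya et al., 2015). Their peak at zero removes noise, and their tails are meant to leave large signals intact.

In Gaussian models this aim is achieved. Posterior contraction holds uniformly over sparse signals of any size, for point mass priors with exponential or heavier tails (Castillo and van der Vaart, 2012) and for the horseshoe (van der Pas et al., 2014). Castillo et al. (2015) obtained such uniformity in linear regression under compatibility conditions on $X^TX$. Gao et al. (2020) obtained it for prediction with an arbitrary design, using a design-dependent prior.

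The corresponding results for logistic regression restrict the signal. Jiang (2007) and Jeong and Ghosal (2021) do so directly. The recent Bernstein–von Mises theorem of Li and Lu (2026) allows coefficients up to a power of $p$ for Student slabs. Atchadé (2017) and Jeong (2022) impose no direct bound, but their compatibility numbers involve the Fisher information, which degenerates as the signal grows. For continuous shrinkage priors, Wei and Ghosal (2020) obtained the rate $\sqrt{(s\log p)/n}$ when the coefficients are bounded by $E$. They require $\log E=O(\log p)$ for the horseshoe and $E=o(\log p)$ for the DL and normal-gamma priors, and their upper bound deteriorates for larger $E$.

Does the posterior itself deteriorate, and how far? One might expect that it does not, at least for a well-conditioned design with discrete covariates, because a very large coefficient and a moderately large one give nearly the same probabilities. We show that it does, and we find the worst-case rate for covariates in $\{-1,0,1\}$. For $E=\infty$ the results are as follows, in the ranges and under the conditions given in Sections 2 and 3.

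| Prior | Worst-case loss, summed over the sample |
|---|---|
| Spike-and-slab with a fixed normal slab | $s^{(1+o(1))s}$ |
| Normal-gamma | $s^{(1/2+o(1))s}$ |
| Dirichlet–Laplace | $s^{(1/4+o(1))s}$ |
| Horseshoe | $(1+o(1))\,s^2\log s$ |
| Best normal scale mixture | $(1/2+o(1))\,s^2\log s$ |
| Best prior chosen before the design | $(\log 3+o(1))\,s^2$ |
| A design-dependent prior | $O(s\log p)$ |

The closest earlier work is in learning theory. Logarithms of the coefficients appear in the upper bounds of Dalalyan and Tsybakov (2008) for exponential weights. Foster et al. (2018) showed that regret in online logistic regression must depend on the norm, and Qian et al. (2024) removed this dependence with design-dependent priors. Livni and Moran (2020) showed that PAC-Bayes bounds cannot certify the learning of real thresholds. Maass and Turán (1994) bounded the number of online mistakes for halfspaces on the $s$-dimensional cube between the orders $s^2$ and $s^2\log s$. These lower bounds concern sequential prediction or a method of analysis. They do not show that a posterior fits the observed sample badly, and small prior mass near the truth does not by itself imply this. Our proofs use the classical bound on the weights of threshold functions (Muroga et al., 1961) and the ill-conditioned matrices of Alon and Vũ (1997), which extend a construction of Håstad (1994). The main new step converts such matrices into perfectly separated data on which, outside a thin cone, no coefficient vector fits appreciably better than a fair coin.

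Section 2 states the general upper and lower bounds. Section 3 applies them to specific priors, and Section 4 concludes. The general bounds are proved in the Appendix.

## 2. Contraction results with large coefficients

For positive sequences, $a\prec b$ means $a/b\to0$, and $a\sim b$ means $a/b\to1$. Limits are taken as $n\to\infty$. The numbers $p\ge n$, $1\le s\le n$, $E\in[1,\infty]$ and the prior $\Pi$ may depend on $n$. The letters $c,C$ denote positive constants. A vector, matrix or linear form is *ternary* if its entries or coefficients belong to $\{-1,0,1\}$.

Let $X$ be an $n\times p$ matrix with rows $X_i^T$ and entries in $[-1,1]$. The responses $Z_i\in\{0,1\}$ are independent, with

$$\mathrm P(Z_i=1)=\mu_i(\beta)=F(X_i^T\beta),\qquad F(u)=\frac{e^u}{1+e^u}.\tag{1}$$

The true vector $\beta_*$ belongs to $\Theta(s,E)=\{\beta:\|\beta\|_0\le s,\ \|\beta\|_\infty\le E\}$, and $\mathrm E^*$ denotes expectation under $\beta_*$. Two quantities govern the results:

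$$\ell=\min\{\log E,\ \tfrac12 s\log s\},\qquad \ell_0=\min\{\log E,\ s\log3\}.$$

Arbitrarily large coefficients cannot be estimated, so we measure the error in the probabilities. For fixed $\theta\in(0,1)$ we use the Rényi divergence

$$R(\beta)=-\frac1{1-\theta}\sum_{i=1}^n\log\Big\{\mu_i(\beta_*)^\theta\mu_i(\beta)^{1-\theta}+(1-\mu_i(\beta_*))^\theta(1-\mu_i(\beta))^{1-\theta}\Big\}.$$

It satisfies $R(\beta)\ge2\theta\sum_i(\mu_i(\beta)-\mu_i(\beta_*))^2$ (van Erven and Harremoës, 2014), so it controls the excess Brier score. We say that the posterior has *rate* $r_n$ if, for every $\epsilon>0$,

$$\sup_{X\text{ ternary}}\ \sup_{\beta_*\in\Theta(s,E)}\mathrm E^*\Pi\big(R(\beta)>(1+\epsilon)r_n\mid Z\big)\to0.$$

Rates are asserted only in the range $r_n\le 3n/4$. On this scale the usual sparse rate is of order $s\log p$. The posterior is *uniformly consistent* if the same supremum tends to zero for the event $\sum_i(\mu_i(\beta)-\mu_i(\beta_*))^2>\epsilon n$.

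For the upper bound, we assume that for some constant $\nu>0$,

$$\Pi\big(\#\{j:|\beta_j|>1/(np)\}\ge k\big)\le p^{-\nu k},\qquad k\ge1,\tag{2}$$

and we fix $\theta<\nu/(5+\nu)$. The choice $\theta=1/2$ is allowed when $\nu>5$.

**Theorem 2.1.** *Assume (2). Let $\beta^\circ$ satisfy $\max_i|\mu_i(\beta^\circ)-\mu_i(\beta_*)|\le n^{-3}$, and put $K=-\log\Pi(\|\beta-\beta^\circ\|_1\le2/n)$. For $n\ge n_0(\theta,\nu)$ and every $x>0$ with $K+x\le n$,*

$$\mathrm E^*\Pi\big(R(\beta)>K+x\mid Z\big)\le n^{-1}+Ce^{-(1-\theta)x}.$$

*If $X$ is ternary and $\beta_*\in\Theta(s,E)$, then $\beta^\circ$ can be chosen in $\Theta(s,3e^\ell\log n)$.*

The lower bound takes a strong form. We say that $\Pi$ *overlooks $m$ observations* if the following holds. Given any ternary $(n-m)\times p$ matrices $X^0$ with no zero in the first column, one can append $m$ ternary rows, supported on the first $s$ coordinates, and choose $\beta_*\in\Theta(s,E)$ so that

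$$\min_{i>n-m}\mu_i(\beta_*)\ge1-n^{-2},\qquad \mathrm E^*\Pi\Big(\sum_{i>n-m}\big(\mu_i(\beta)-\tfrac12\big)^2>\epsilon m\ \Big|\ Z\Big)\to0\quad\text{for all }\epsilon>0.\tag{3}$$

Thus the added responses are all successes with high probability, but the posterior treats almost all of them as fair coin tosses. Each such row contributes $\log2+o(1)$ to $R$, and every term of $R$ is non-negative. Hence (3) gives $R(\beta)\ge(1-o(1))m\log2$ with posterior probability tending to one. If $m/n$ is bounded away from zero, it also gives inconsistency.

The lower bound does not use (2). It needs only

$$-\log\Pi\Big(\beta_1\ge\log n,\ \sum_{j\ge2}|\beta_j|\le1/n\Big)\prec m.\tag{4}$$

This says that the prior does not all but exclude a single strong effect.

**Theorem 2.2.** *Suppose that $s\log p\prec m\le n$ and that (4) holds. Fix $\epsilon\in(0,1)$. Then $\Pi$ overlooks $m$ observations in each of the following cases.*

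*(a) $\Pi$ is arbitrary, and $m\log2\le(1-\epsilon)s\ell_0$.*

*(b) Given some latent variables, the $\beta_j$ are independent with symmetric unimodal laws, possibly with atoms at zero, and $m\log2\le(1-\epsilon)s\ell$.*

*(c) The $\beta_j$ are independent with densities at most $C|x|^{-1-\gamma}$ for a fixed $\gamma>0$, and $m\log2\le(1-\epsilon)(1+\gamma)s\ell$.*

*(d) For a fixed $q>0$, $\Pi(|\beta_j|>x)\le Ce^{-cx^q}$ for all $j$ and $x\ge1$. Moreover $\log(s\log n)\prec\ell$ and $m\le e^{(1-\epsilon)q\ell}$.*

Case (b) covers every centered normal scale mixture satisfying (4), with any joint law for the scales. In case (a), the rows are chosen after the prior. In the other cases they do not depend on it.

Collinearity is not the cause of the failure. Since $X^TX-(X^0)^TX^0$ is positive semidefinite, $X$ inherits every lower eigenvalue or compatibility bound of $X^0$. This difference also has trace at most $ms$. If $ms\prec n$ and $X^0$ consists of random signs, the $k$-sparse eigenvalues of $X^TX/n$ are therefore $1+o(1)$ for $k\log p\prec n$. For such designs, the linear regression results of Castillo et al. (2015) hold uniformly in the signal.

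## 3. Examples of shrinkage priors

Suppose that the $\beta_j$ are independent and identically distributed, that the continuous part of their law has a symmetric density $\pi$ decreasing on $(0,\infty)$, and that

$$\Pi\big(|\beta_j|>1/(np)\big)\le p^{-1-\nu}.\tag{5}$$

A union bound gives (2). For $\beta^\circ\in\Theta(s,E^\circ)$, the event $\|\beta-\beta^\circ\|_\infty\le1/(np)$ has probability at least $(1-p^{-\nu})\{2\pi(E^\circ+1)/(np)\}^s$. Consequently

$$K\le-s\log\pi(E^\circ+1)+Cs\log p.\tag{6}$$

Similarly, the left side of (4) is at most $1-\log\pi(1+\log n)$ for large $n$.

### 3.1. Horseshoe prior

Here $\beta_j\mid\lambda_j\sim\mathrm N(0,\alpha^2\lambda_j^2)$, with independent standard half-Cauchy $\lambda_j$.

**Theorem 3.1.** *Let $p^{-C}\le\alpha\le p^{-2-\nu}/n$ and $s\log p\prec n$. The horseshoe posterior has rate $2s\ell+O(s\log p)$. If $\log p\prec\ell$, then for every $\epsilon\in(0,1)$ the prior overlooks*

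$$m=\min\big\{n,\ \lfloor(1-\epsilon)\,2s\ell/\log2\rfloor\big\}$$

*observations. In particular:*

*(i) If $s\log p\prec2s\ell\le n\log2$, the rate $\min\{2s\log E,\ s^2\log s\}$ is exact, including its constant.*

*(ii) The rate is $O(s\log p)$ if and only if $\ell=O(\log p)$.*

*(iii) The posterior is uniformly consistent if and only if $s\ell\prec n$.*

**Proof.** By Theorem 1 of Carvalho et al. (2010), the density for $\alpha=1$ lies between constant multiples of $\log(1+4/x^2)$ and $\log(1+2/x^2)$. Hence $\pi(x)\le\alpha/x^2$ for all $x$, the upper multiple being $(2\pi^3)^{-1/2}<1/2$, and $\pi(x)\ge c\alpha/x^2$ for $|x|\ge\alpha$. Since that multiple is in fact below $1/4$, integration gives $\Pi(|\beta_j|>a)\le\alpha/a$, which proves (5).

Taking $E^\circ=3e^\ell\log n$ in (6) gives $K\le2s\ell+Cs\log p$, and Theorem 2.1 gives the rate. The left side of (4) is $O(\log p)$, so Theorem 2.2(c) applies with $\gamma=1$. This proves (i) and the sufficiency in (ii) and (iii). For necessity, apply the lower bound along a subsequence on which $\ell/\log p\to\infty$, or on which $s\ell/n$ stays away from zero. ∎

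Thus the condition $\log E=O(\log p)$ of Wei and Ghosal (2020) cannot be weakened, even for estimating the probabilities, unless $s\log s=O(\log p)$. In that case it can be dropped. A half-Cauchy hyperprior on $\alpha$, as in their simulations, does not remove the problem. It gives polynomial mass to $\alpha\in[p^{-5},2p^{-5}]$, so (4) holds and Theorem 2.2(b) applies.

For independent continuous covariates, no bound on the signal is needed.

**Proposition 3.2.** *Under the assumptions of Theorem 3.1, let the entries of $X$ be independent, with uniformly bounded densities on $[-1,1]$. Then $\sup_{\beta_*\in\Theta(s,\infty)}\mathrm E^*\Pi(R(\beta)>Cs\log p\mid Z)\to0$, where the expectation includes $X$.*

**Proof.** If $\|\beta_*\|_\infty\le3n^2\log n$, take $\beta^\circ=\beta_*$. Otherwise, let $\beta^\circ$ be the positive multiple of $\beta_*$ with that norm. Condition on all columns except one carrying a largest coefficient. This shows that $\min_i|X_i^T\beta^\circ|\ge3\log n$ with probability at least $1-C/n$. On this event the probabilities under $\beta^\circ$ and $\beta_*$ differ by at most $n^{-3}$. Now use (6) and Theorem 2.1. ∎

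### 3.2. Dirichlet–Laplace, normal-gamma and spike-and-slab priors

Let the $\psi_j$ be independent gamma variables with shape $\alpha$ and a fixed scale. Under the DL prior, $\beta_j$ is double exponential with scale $\psi_j$. Under the normal-gamma prior, $\beta_j$ is normal with mean zero and variance $\psi_j$. The spike-and-slab prior is $(1-\alpha)\mathrm N(0,\sigma_0^2)+\alpha\mathrm N(0,\sigma_1^2)$, with $0\le\sigma_0\le(np)^{-2}$ and $\sigma_1$ fixed. Put $q=1/2$, $1$ and $2$ in the three cases, respectively.

**Theorem 3.3.** *Let $p^{-C}\le\alpha\le p^{-1-2\nu}$ and fix $\epsilon\in(0,1)$. If $s\log p\prec n$ and $\log(s\log p)\prec\ell$, the posterior has rate $e^{(1+\epsilon)q\ell}$, and the prior overlooks $\min\{n,\lfloor e^{(1-\epsilon)q\ell}\rfloor\}$ observations.*

*If $E=\infty$ and $p\le n^C$, the posterior is uniformly consistent for $s\le(1-\epsilon)s_n$ and is not uniformly consistent for $s\ge(1+\epsilon)s_n$, where*

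$$s_n=\frac2q\cdot\frac{\log n}{\log\log n}.$$

**Proof.** Since $1/\Gamma(\alpha)$ is of order $\alpha$, we have $\Pi(\psi_j>(np)^{-4})\le C\alpha\log p$. On the complementary event, or under the spike, $|\beta_j|$ exceeds $1/(np)$ with probability at most $2e^{-(np)^2/2}$. Hence (5) holds for large $n$.

For $x\ge1$, all three priors satisfy

$$\Pi(|\beta_j|>x)\le Ce^{-cx^q},\qquad \pi(x)\ge c\alpha e^{-Cx^q}.$$

This is immediate for the spike-and-slab prior. For the other two, split at $\psi_j=x^q$ to get the first bound, and integrate over $\psi_j\in[x^q,2x^q]$ to get the second.

By (6), $K\le Cs\log p+Cs(e^\ell\log n)^q=e^{(1+o(1))q\ell}$, which gives the rate. The left side of (4) is $O(\log p+(\log n)^q)$. Both this quantity and $s\log p$ are negligible relative to the stated number of observations, so Theorem 2.2(d) applies.

For the last assertion, the parameter spaces are nested, so it suffices to take $s\sim(1\pm\epsilon)s_n$. Then $q\ell\sim(1\pm\epsilon)\log n$, and the first assertion applies with a smaller $\epsilon$. ∎

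At these values of $s$ we have $s\log s=O(\log p)$. The horseshoe therefore still has rate $O(s\log p)$ over all of $\Theta(s,\infty)$ at the point where the other three priors become inconsistent.

### 3.3. Priors attaining the lower bounds

We use the following standard consequence of Sauer's lemma, here and in the Appendix. As $\beta$ ranges over $\mathbb R^k$, a list of $H$ affine inequalities has at most $(H+1)^k$ patterns of truth values.

**Theorem 3.4.** *The constants in Theorem 2.2(a) and (b) are optimal. More precisely:*

*(i) Some normal scale mixture has rate $s\ell+O(s\log p)$.*

*(ii) Some prior not depending on $X$ has rate $s\ell_0+O(s\log p)$.*

*(iii) Some prior depending on $X$ has rate $O(s\log p)$, even for $E=\infty$.*

*In (i) and (ii), the left side of (4) is $O(\log p)$.*

**Proof.** For (i), let $\beta_j=0$ with probability $1-p^{-1-\nu}$. Otherwise let $\beta_j\sim\mathrm N(0,\lambda_j^2)$, with $\log\lambda_j$ standard Cauchy. Integrating over $\lambda_j\in[x,ex]$ gives $\pi(x)\ge cp^{-1-\nu}/(x\log^2x)$ for $x\ge2$. Now apply (6).

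For (ii) and (iii), draw a size $k\in\{1,\dots,p\}$ with probability $p^{-(1+\nu)k}$, and give the remaining mass to $\beta=0$. Draw a set $S$ of size $k$ uniformly, and then draw $\beta$ uniformly from a finite set $N_S\subset\mathbb R^S$. Condition (2) holds. Suppose that $S$ has size $s$ and contains the support of $\beta_*$. If $N_S$ has a point within $\ell_1$-distance $2/n$ of an admissible $\beta^\circ$, then $K\le\log|N_S|+Cs\log p$.

For (ii) with $\log E\le s\log3$, let $N_S$ be the grid of mesh $1/(np)$ in $[-E-n,E+n]^S$, and take $\beta^\circ=\beta_*$. For larger $E$, let $N_S$ contain one vector for each attainable array of values $\lfloor n^3F(x^T\beta)\rfloor$, indexed by the ternary $x\in\mathbb R^S$. Then $|N_S|\le(3^sn^3)^s$, and the representative of $\beta_*$ serves as $\beta^\circ$. In both cases $N_{\{1\}}$ contains a point exceeding $\log n$. In the first case such points form at least a quarter of the grid, and in the second $|N_{\{1\}}|\le3n^3$. This proves the claim about (4).

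For (iii), index the array by the $n$ rows of $X$ instead. Then $|N_S|\le n^{4s}$. ∎

## 4. Conclusion

Four shrinkage priors that share one contraction rate for moderate signals behave very differently for large signals. With ternary covariates and polynomially many predictors, the horseshoe is uniformly consistent exactly when $s^2\log s\prec n$. The other three require $s$ to be at most of order $\log n/\log\log n$. Within the class of normal scale mixtures satisfying (4), heavier tails can gain only a factor of two over the horseshoe.

These are worst-case results, and Proposition 3.2 shows that the horseshoe avoids the loss for independent continuous covariates. For the lighter-tailed priors we have determined the exponent of the rate but not its constant. The corresponding rates for independent random ternary covariates are not determined here.

## Appendix. Proofs of Theorems 2.1 and 2.2

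Let $f_{i,\beta}$ be the mass function of $Z_i$, and let $f_\beta(Z)=\prod_if_{i,\beta}(Z_i)$. The upper bound follows the method of summing fractional powers of prior masses (Zhang, 2006; Walker et al., 2007).

**Proof of Theorem 2.1.** Put $\bar\theta=1-\theta$ and $u=K+x$. With probability at least $1-1/n$, we have $f_{i,\beta_*}(Z_i)\ge n^{-2}$ for all $i$. On this event, $f_{\beta^\circ}(Z)/f_{\beta_*}(Z)\ge(1-1/n)^n\ge1/4$. Since $\log f_{i,\beta}$ is 1-Lipschitz in $X_i^T\beta$, it follows that

$$\int\frac{f_\beta(Z)}{f_{\beta_*}(Z)}\,d\Pi(\beta)\ge\frac14e^{-K-2}.\tag{7}$$

Partition $\mathbb R^p$ into cells as follows. Two vectors are in the same cell if they have the same set $S=\{j:|\beta_j|>1/(np)\}$ and satisfy the same inequalities among

$$\sum_{j\in S}x_{ij}\beta_j\ge l/n,\qquad 1\le i\le n,\quad l\in\mathbb Z,\quad |l|\le n(2n+1).$$

There are fewer than $p^4$ inequalities, so at most $p^{5k}$ cells have $|S|=k$. By Hölder's inequality and (2), the sum over all cells $D$ satisfies

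$$\sum_D\Pi(D)^{\bar\theta}\le\sum_{k\ge0}p^{(5\theta-\nu\bar\theta)k}\le2\tag{8}$$

for large $n$.

Let $\beta,\beta'$ be in the same cell. For each $i$, their linear predictors differ by at most $3/n$, or are both at least $2n$, or are both at most $-2n$. Hence $f_{i,\beta}\le e^{3/n}(f_{i,\beta'}+e^{-2n})$.

If $D$ meets $\{R>u\}$, choose $\beta'\in D$ with $R(\beta')>u$. The numbers $a_i=\sum_zf_{i,\beta_*}(z)^\theta f_{i,\beta'}(z)^{\bar\theta}$ are at most one, and their product is $e^{-\bar\theta R(\beta')}$. As $u\le n$, for large $n$ we get

$$\begin{aligned}\mathrm E^*\sup_{\beta\in D}\Big(\frac{f_\beta(Z)}{f_{\beta_*}(Z)}\Big)^{\bar\theta}&\le e^3\prod_i\big(a_i+2e^{-2\bar\theta n}\big)\\&\le e^3\big\{e^{-\bar\theta u}+(1+2e^{-2\bar\theta n})^n-1\big\}\le2e^3e^{-\bar\theta u}.\end{aligned}$$

Subadditivity of $y\mapsto y^{\bar\theta}$ and (8) now give

$$\mathrm E^*\Big(\int_{R>u}\frac{f_\beta(Z)}{f_{\beta_*}(Z)}\,d\Pi(\beta)\Big)^{\bar\theta}\le4e^3e^{-\bar\theta u}.$$

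A probability is at most its $\bar\theta$th power, so this bound and (7) prove the first assertion.

For the second, take $\beta^\circ=\beta_*$ if $\ell=\log E$. Otherwise we use the argument of Muroga et al. (1961). Let $S$ have size $s$ and contain the support of $\beta_*$, and put $T=3\log n$. Consider the polyhedron of $\beta\in\mathbb R^S$ such that, for all ternary $v\in\mathbb R^S$,

$$v^T\beta=v^T\beta_*\ \text{ if }|v^T\beta_*|\le T,\qquad v^T\beta\ge T\ \text{ if }v^T\beta_*>T.$$

It contains $\beta_*$, and each of its points gives probabilities within $e^{-T}=n^{-3}$ of the true ones. Every coordinate is bounded on at least one side, so the polyhedron has a vertex $\beta^\circ$. This vertex solves an invertible ternary $s\times s$ system whose right side is bounded by $T$. Cramer's rule and Hadamard's inequality give $\|\beta^\circ\|_\infty\le Ts^{s/2}=3e^\ell\log n$. ∎

We turn to the lower bound. In every case of Theorem 2.2 we have $s\to\infty$ and $s\log s\prec m$. Choose $B=2^L$ with

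$$s\log s\prec B\prec m,\qquad B\le s^2,$$

and put

$$d=s-2L-3\sim s,\qquad E'=\frac{E}{2s^5\log n}.$$

Rename the coordinates $\beta_2,\dots,\beta_s$ as $b\in\mathbb R^d$, $t_0,\dots,t_L$ and $y_0,\dots,y_L$. Write $t=2^{1-L}t_L$.

A *core* consists of a ternary matrix $A$ with $d$ columns and at most $41d\log d$ rows, a ternary vector $a$, a vector $w\in[1,3]^d$, and numbers $\delta$ and $\Gamma\ge1$. We require that $0<|\delta|\le1$ and $1/|\delta|\le E'$, that $a^Tw-\delta$ and the entries of $Aw$ be integers, and that

$$|a^Te|\le d\|Ae\|_\infty,\qquad \|e\|_\infty\le\Gamma\|Ae\|_\infty\qquad\text{for all }e\in\mathbb R^d.\tag{9}$$

The *cone* of the core is

$$\mathcal C=\big\{\beta:\ |t|\ge1/|\delta|,\ \|b/t-w\|_\infty\le s\Gamma|\delta|\big\}.$$

**Lemma A.1.** *Assume (4). If there are cores with $\Pi(\mathcal C)\le2^{-(1+\epsilon)m}$ for a fixed $\epsilon>0$, then $\Pi$ overlooks $m$ observations.*

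**Proof.** *Step 1: linear constraints.* For an integer $k$ with $|k|<B$, write $|k|=\sum_{l=1}^Lc_l2^{l-1}$ with $c_l\in\{0,1\}$, and define the ternary form $\langle k\rangle=\operatorname{sign}(k)\sum_lc_lt_l$. Let $k_j=(Aw)_j$ and $k_0=a^Tw-\delta$. These integers are at most $3d+1<B$ in absolute value. Let $\rho_1,\dots,\rho_J$ list the ternary forms

$$t_l-\sum_{j<l}t_j\quad(1\le l\le L),\qquad (Ab)_j-\langle k_j\rangle\quad(\text{all rows }j),\qquad y_L-a^Tb+\langle k_0\rangle.$$

Then $J=O(s\log s)$, and no $\rho_j$ involves $y_0$. Put $M=\max_j|\rho_j(\beta)|$.

Subtracting consecutive forms of the first kind gives $|t_{l+1}-2t_l|\le2M$ for $1\le l<L$. Downward induction from $t_L=2^{L-1}t$ yields $|t_l-2^{l-1}t|\le2M$ for $1\le l\le L$. Hence $|\langle k\rangle-kt|\le2LM$. With $e=b-tw$, we obtain

$$\|Ae\|_\infty\le(2L+1)M.\tag{10}$$

Moreover,

$$y_L-\delta t=\big(y_L-a^Tb+\langle k_0\rangle\big)+\big(k_0t-\langle k_0\rangle\big)+a^Te.$$

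By (9) and (10), $|y_L-\delta t|\le(2L+1)(d+1)M$ for every $\beta$. The Hahn–Banach theorem therefore gives constants $u_j$ with

$$y_L-\delta t=\sum_ju_j\rho_j,\qquad \sum_j|u_j|\le(2L+1)(d+1)=O(s\log s).\tag{11}$$

*Step 2: a block of rows.* We identify rows with linear forms in $\beta$. Let $\phi_l=y_l-\sum_{j<l}y_j$ for $0\le l\le L$. Take one copy of $\phi_L$, and $2^{L-1-l}$ copies of $\phi_l$ for each $l<L$. These $B$ rows sum to $y_L$, and $B/2$ of them equal $y_0$.

Put $\eta=(s\log s/B)^{1/2}\to0$ and $N_j=1+\lfloor|u_j|/\eta\rfloor$. By (11), $\sum_jN_j=O(\eta B)$. For large $n$ we can thus replace, for each $j$, $N_j$ pairs of rows $(y_0,y_0)$ by $(y_0+\rho_j,\ y_0-\rho_j)$. The rows remain ternary, and their sum is unchanged.

Let $z=(z_1,\dots,z_B)$ be the values of these rows at $\beta$. Since $|y_0+\rho_j|+|y_0-\rho_j|\ge|\rho_j|$, we have $\sum_jN_j|\rho_j|\le\|z\|_1$. Together with (11), this gives

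$$M\le\|z\|_1,\qquad \Big|\sum_iz_i-\delta t\Big|\le\eta\|z\|_1.$$

Suppose that $\delta t>1+\eta\|z\|_1$. Then $|t|\ge1/|\delta|$ and $M\le|\delta t|/\eta$. As $(2L+1)/\eta\le s$ for large $n$, (9) and (10) give $\|b-tw\|_\infty\le s\Gamma|\delta t|$. Hence $\beta\in\mathcal C$. We conclude that

$$\sum_iz_i\le1+2\eta\|z\|_1\qquad\text{for }\beta\notin\mathcal C.\tag{12}$$

*Step 3: the likelihood of a block.* We use two elementary inequalities:

$$v|x|\le\log\cosh x+v^2\quad(0\le v\le1),\qquad \log\cosh(x/2)\ge2\big(F(x)-\tfrac12\big)^2.$$

The first holds because the convex conjugate of $\log\cosh$ at $v$ equals $\frac{1+v}2\log(1+v)+\frac{1-v}2\log(1-v)\le v^2$. The second follows from $\cosh^{-2}(x/2)=1-4(F(x)-\frac12)^2$.

Taking $v=4\eta$ in the first gives $\eta|z_i|\le\frac12\log\cosh(z_i/2)+8\eta^2$. Since $F(x)=e^{x/2}/(2\cosh(x/2))$, (12) implies

$$\prod_{i=1}^BF(z_i)\le2^{-B}\exp\Big\{\frac12+8\eta^2B-\sum_{i=1}^B\big(F(z_i)-\tfrac12\big)^2\Big\}\qquad\text{for }\beta\notin\mathcal C.\tag{13}$$

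*Step 4: the design and the truth.* Append to $X^0$ a total of $h=\lfloor m/B\rfloor$ copies of the block, and $m-hB=o(m)$ rows equal to $(1,0,\dots,0)$. Define a vector $\tilde\beta$, supported on the first $s$ coordinates, by

$$y_l=2^l,\qquad t_0=B/\delta,\qquad t_l=2^{l-1}B/\delta\ \ (l\ge1),\qquad b=(B/\delta)w,\qquad \tilde\beta_1=1+\sum_{j\ge2}|\tilde\beta_j|.$$

At $\tilde\beta$, every $\rho_j$ is zero and every $\phi_l$ is one. Thus each block row has value one. Every other row has $x_{i1}=\pm1$ and $x_{i1}X_i^T\tilde\beta\ge1$.

Put $\beta_*=(2\log n)\tilde\beta$. Since $|\tilde\beta_j|\le B^2/|\delta|\le s^4/|\delta|$ for $j\ge2$, we have $\|\beta_*\|_\infty\le2s^5(\log n)/|\delta|\le E$. The first part of (3) holds. With probability at least $1-1/n$, every $Z_i$ equals the indicator of $X_i^T\beta_*>0$. We work on this event.

*Step 5: the posterior.* Let $\beta$ belong to the set in (4). Each block row has log-likelihood at least $-\log2-1/n$. Each other row has log-likelihood at least $\log F(\log n-1)\ge-3/n$. Hence

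$$\int f_\beta(Z)\,d\Pi(\beta)\ge2^{-m}e^{-o(m)}.\tag{14}$$

As $f_\beta(Z)\le1$, it follows that $\Pi(\mathcal C\mid Z)\le2^{-\epsilon m}e^{o(m)}\to0$.

Outside $\mathcal C$, apply (13) to the $h$ blocks, and bound the remaining factors by one. Uniformly over $\beta\notin\mathcal C$, this gives

$$f_\beta(Z)\le2^{-m}\exp\Big\{o(m)-\sum_{i>n-m}\big(\mu_i(\beta)-\tfrac12\big)^2\Big\}.$$

Dividing by (14) proves the second part of (3). ∎

It remains to construct cores. The first construction uses a theorem of Alon and Vũ (1997): the maximum absolute entry of the inverse of an invertible $k\times k$ matrix with entries in $\{0,1\}$, maximized over all such matrices, is $k^{(1/2+o(1))k}$.

**Lemma A.2.** *If $\log(s\log n)\prec\ell$, there are cores with $\log(1/|\delta|)\sim\ell$ and $\log\Gamma=o(\ell)$.*

**Proof.** Let $k\le d$ be the largest integer with $k^{k/2}\le E'$. Since $d\sim s$ and $\log E'\ge(1-o(1))\ell$, we have $k\to\infty$ and $\frac k2\log k\sim\ell$.

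By the Alon–Vũ theorem, there is an invertible zero-one matrix $G$ of order $k+1$ whose inverse has largest absolute entry $\chi=e^{(1+o(1))\ell}$. Permute rows and columns so that this entry is in the bottom right corner of $G^{-1}$, and write

$$G=\begin{pmatrix}A_1&g\\a_1^T&g_0\end{pmatrix}.$$

By Cramer's rule, $|\det A_1|=\chi|\det G|\ge\chi$. Thus $A_1$ is invertible. Hadamard's inequality shows that $\chi\le k^{k/2}\le E'$, and that the entries of $A_1^{-1}$ are at most $k^{k/2}/\chi$ in absolute value.

Put $\delta=g_0-a_1^TA_1^{-1}g$. The last column of $G^{-1}$ consists of $-A_1^{-1}g/\delta$ followed by $1/\delta$. Its last row consists of $-a_1^TA_1^{-1}/\delta$ followed by $1/\delta$. Hence $|\delta|=1/\chi$. By the maximality of $\chi$, all entries of $A_1^{-1}g$ and $a_1^TA_1^{-1}$ lie in $[-1,1]$.

Let $\mathbf 1$ denote a vector of ones, and put $w_1=2\cdot\mathbf 1-A_1^{-1}g\in[1,3]^k$. Then $A_1w_1=2A_1\mathbf 1-g$ and $a_1^Tw_1-\delta=2a_1^T\mathbf 1-g_0$ are integral. Take

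$$A=\operatorname{diag}(A_1,I_{d-k}),\qquad a=(a_1,0),\qquad w=(w_1,\mathbf 1).$$

The bounds on $a_1^TA_1^{-1}$ and $A_1^{-1}$ give (9), with $\Gamma=k^{1+k/2}/\chi=e^{o(\ell)}$. ∎

The second construction is random. It uses the pairwise independence of modular subset sums, as in Impagliazzo and Naor (1996). It also uses the matrix Chernoff bound (Tropp, 2012), in the following form. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $r$, whose mean has smallest eigenvalue $u$. The smallest eigenvalue of the sum is at most $u/2$ with probability at most $d\exp\{-u/(8r)\}$.

**Lemma A.3.** *If $\log(s\log n)\prec\ell_0$, then for every $\Pi$ there are cores with $\Pi(\mathcal C)\le\exp\{-(1-o(1))s\ell_0\}$.*

**Proof.** Put $Q_0=\min\{E',3^d/d^3\}$, and choose a prime $Q\in[Q_0/2,Q_0]$. Then $\log Q\sim\ell_0$ and $\Lambda=3^d/Q\ge d^3$. Draw $g$ uniformly from $\{0,\dots,Q-1\}^d$. Let $V$ be the set of non-zero ternary $x$ with $x^Tg\equiv0\pmod Q$, and put $G=\sum_{x\in V}xx^T$.

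Two non-zero ternary vectors $x,x'$ are linearly independent modulo $Q$ unless $x'=\pm x$. Apart from this exception, the residues $x^Tg$ are uniform and pairwise independent. Thus $G$ has mean $\frac23\Lambda I$, and $|V|$ has mean at most $\Lambda$. Both $|V|$ and each entry of $G$ have variance at most $2\Lambda$. Consequently

$$\mathrm P\big(\|G-\tfrac23\Lambda I\|_F>\Lambda/6\big)\le72d^2/\Lambda,\qquad \mathrm P(|V|>2\Lambda)\le2/\Lambda.$$

The events $a^Tg\equiv1\pmod Q$, for distinct non-zero ternary $a$, are pairwise independent or disjoint. By Chebyshev's inequality, none of them occurs with probability at most $Q/(3^d-1)$.

For large $n$, at least half of the values of $g$ therefore have two properties. There is a ternary $a$ with $a^Tg\equiv1\pmod Q$, and $G/|V|$ has smallest eigenvalue at least $1/4$.

Fix such a $g$. Sample $N=\lceil40d\log d\rceil$ rows independently and uniformly from $V$. The matrix Chernoff bound, with $r=d$ and $u\ge N/4$, has failure probability at most $d^{-1/4}$. Hence some outcome $A$ satisfies $\|Ae\|_2^2\ge N\|e\|_2^2/8$ for all $e$. This gives $\|e\|_2\le3\|Ae\|_\infty$, so (9) holds with $\Gamma=3$. With $w=\mathbf 1+g/Q$ and $\delta=1/Q$, we have a core. Denote its cone by $\mathcal C_g$.

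If $\beta\in\mathcal C_g$, each $g_j$ lies within $3s$ of $Q(b_j/t-1)$. A given $\beta$ thus belongs to at most $(6s+1)^d$ cones. Averaging over the at least $Q^d/2$ admissible values of $g$, we find one with

$$\Pi(\mathcal C_g)\le2\{(6s+1)/Q\}^d=\exp\{-(1-o(1))s\ell_0\}.\qquad∎$$

**Proof of Theorem 2.2.** In case (a), the assumptions imply $\log p\prec\ell_0$, so Lemma A.3 applies. In cases (b) and (c), they imply $\log p\prec\ell$. In cases (b)–(d) we can therefore use the core of Lemma A.2, for which

$$\zeta=s\Gamma|\delta|=e^{-(1-o(1))\ell}\le1/2.$$

Given $t$, membership in $\mathcal C$ confines each $b_j$ to an interval of length $2\zeta|t|$, whose points have absolute value at least $|t|/2$.

In case (b), a symmetric unimodal law has density at most $1/(2|x|)$ at $x\ne0$. Conditionally on the latent variables and on $t$, the $b_j$ are independent, and each interval has probability at most $2\zeta$. Thus

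$$\Pi(\mathcal C)\le(2\zeta)^d=\exp\{-(1-o(1))s\ell\}.$$

In case (c), each interval has probability at most $C\zeta|t|^{-\gamma}\le C\zeta|\delta|^\gamma$. Thus

$$\Pi(\mathcal C)\le\exp\{-(1-o(1))(1+\gamma)s\ell\}.$$

In case (d),

$$\Pi(\mathcal C)\le\Pi(|t_L|>1/|\delta|)\le C\exp\{-ce^{(1-o(1))q\ell}\}.$$

In all four cases, the restriction on $m$ gives $\Pi(\mathcal C)\le2^{-(1+\epsilon)m}$ for large $n$. Lemma A.1 completes the proof. ∎

## References

Alon, N., Vũ, V.H., 1997. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combin. Theory Ser. A 79, 133–160.

Atchadé, Y.F., 2017. On the contraction properties of some high-dimensional quasi-posterior distributions. Ann. Statist. 45, 2248–2273.

Bhattacharya, A., Pati, D., Pillai, N.S., Dunson, D.B., 2015. Dirichlet–Laplace priors for optimal shrinkage. J. Amer. Statist. Assoc. 110, 1479–1490.

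Carvalho, C.M., Polson, N.G., Scott, J.G., 2010. The horseshoe estimator for sparse signals. Biometrika 97, 465–480.

Castillo, I., Schmidt-Hieber, J., van der Vaart, A., 2015. Bayesian linear regression with sparse priors. Ann. Statist. 43, 1986–2018.

Castillo, I., van der Vaart, A., 2012. Needles and straw in a haystack: posterior concentration for possibly sparse sequences. Ann. Statist. 40, 2069–2101.

Dalalyan, A., Tsybakov, A.B., 2008. Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity. Mach. Learn. 72, 39–61.

Foster, D.J., Kale, S., Luo, H., Mohri, M., Sridharan, K., 2018. Logistic regression: the importance of being improper. In: Conference on Learning Theory.

Gao, C., van der Vaart, A.W., Zhou, H.H., 2020. A general framework for Bayes structured linear models. Ann. Statist. 48, 2848–2878.

George, E.I., McCulloch, R.E., 1993. Variable selection via Gibbs sampling. J. Amer. Statist. Assoc. 88, 881–889.

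Griffin, J.E., Brown, P.J., 2010. Inference with normal-gamma prior distributions in regression problems. Bayesian Anal. 5, 171–188.

Håstad, J., 1994. On the size of weights for threshold gates. SIAM J. Discrete Math. 7, 484–492.

Impagliazzo, R., Naor, M., 1996. Efficient cryptographic schemes provably as secure as subset sum. J. Cryptology 9, 199–216.

Jeong, S., 2022. Posterior contraction in group sparse logit models for categorical responses. arXiv:2010.03513.

Jeong, S., Ghosal, S., 2021. Posterior contraction in sparse generalized linear models. Biometrika 108, 367–379.

Jiang, W., 2007. Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities. Ann. Statist. 35, 1487–1511.

Li, H., Lu, X., 2026. Bernstein–von Mises theorem for sparse generalized linear models. arXiv:2605.27137.

Livni, R., Moran, S., 2020. A limitation of the PAC-Bayes framework. In: Advances in Neural Information Processing Systems 33.

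Maass, W., Turán, G., 1994. How fast can a threshold gate learn? In: Computational Learning Theory and Natural Learning Systems, Vol. 1. MIT Press, pp. 381–414.

Muroga, S., Toda, I., Takasu, S., 1961. Theory of majority decision elements. J. Franklin Inst. 271, 376–418.

Qian, J., Rakhlin, A., Zhivotovskiy, N., 2024. Refined risk bounds for unbounded losses via transductive priors. arXiv:2410.21621.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Found. Comput. Math. 12, 389–434.

van der Pas, S., Kleijn, B., van der Vaart, A., 2014. The horseshoe estimator: posterior concentration around nearly black vectors. Electron. J. Stat. 8, 2585–2618.

van Erven, T., Harremoës, P., 2014. Rényi divergence and Kullback–Leibler divergence. IEEE Trans. Inform. Theory 60, 3797–3820.

Walker, S.G., Lijoi, A., Prünster, I., 2007. On rates of convergence for posterior distributions in infinite-dimensional models. Ann. Statist. 35, 738–746.

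Wei, R., Ghosal, S., 2020. Contraction properties of shrinkage priors in logistic regression. J. Statist. Plann. Inference 207, 215–229.

Zhang, T., 2006. From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. Ann. Statist. 34, 2180–2210.
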